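# A SHARP BAYESIAN SANOV THEOREM AND EMPIRICAL LIKELIHOOD INFERENCE FOR TILT-REGULAR PRIORS

Claude

*Autonomous unpublished manuscript*

Grendár and Judge connected empirical likelihood (EL) with Bayesian maximum a posteriori (MAP) estimation through their common limit, and left the connection at the level of inference open. We establish it for possibly misspecified models with bounded, smooth estimating functions and a compact parameter set. The prior is obtained by conditioning a prior on densities that satisfies the Schwartz condition and a sub-Gaussian bound under tilting. Where the population Lagrange multiplier is interior, the marginal posterior density equals EL times an identified factor of size $e^{o(\sqrt n)}$, which is asymptotically constant on the scale $n^{-1/2}$. If the $L$-projections are finitely many, interior and nondegenerate, a Bernstein–von Mises theorem centered at the EL estimator follows. Under a further integrability condition, the marginal MAP and EL estimators differ by $o_P(n^{-1/2})$. The two error orders and the exponent in the tilting bound are best possible.

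**1. Introduction.** Let $X_1,X_2,\ldots$ be i.i.d. with density $r$, and write $q(g)=\int gq$. Estimating functions $u_\theta$ with values in $\mathbb R^J$, $\theta\in\Theta\subset\mathbb R^d$, define the model $\Phi(\Theta)=\bigcup_\theta\Phi(\theta)$, where $\Phi(\theta)=\{p:p(u_\theta)=0\}$. The model need not contain $r$. The EL ratio ([16] and [17]) is

$$R_n(\theta)=\sup\Big\{\prod_{i=1}^n nw_i:\ w_i\ge0,\ \sum_i w_i=1,\ \sum_i w_iu_\theta(X_i)=0\Big\},\tag{1.1}$$

with $\sup\varnothing=0$. The EL estimator $\hat\theta_{\rm EL}$ maximizes it over $\Theta$.

The Bayesian Sanov theorem (BST) of Grendár and Judge [11] describes logarithms of posterior probabilities up to $o(n)$. Their Bayesian law of large numbers (BLLN) places the posterior near the $L$-projections of $r$, the members of the model that minimize $-\int r\log p$. These are also the limits of EL. An error $o(n)$ says nothing about credible sets, or about the distance between MAP and EL on the scale of their sampling error. Section 1 of [11] poses the extension to inference as an open problem.

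We solve this problem for a class of infinite-dimensional priors that contains logistic Gaussian processes, series priors and Pólya trees. We require the Schwartz condition [23], and bounded smooth estimating functions whose tilts change the prior in a sub-Gaussian way. No entropy bound, prior mass rate or posterior contraction rate is needed. The results are as follows.

1. Theorem 2.1 gives the marginal posterior density of $\theta$ with *relative* error $o(1)$, including in the large deviations region, where the population Lagrange multiplier is interior. It uses an integrability condition, (A4). For open sets defined by finitely many moments, with interior multipliers at the minimizers, it reduces the error in the BST from $o(n)$ to $o(\sqrt n)$.
2. Suppose that the $L$-projections are finitely many, interior and nondegenerate. Theorem 2.2 shows that the posterior concentrates near the single projection selected by EL. The posterior of $\theta$ merges in total variation with normalized EL and with a normal law. Under (A4), its mode is $\hat\theta_{\rm EL}+o_P(n^{-1/2})$.
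3. Theorem 2.3 shows that neither error order can be improved, and that the equivalence fails if the exponent $2$ in the tilting bound is increased.

Earlier work on misspecified infinite-dimensional models gives concentration [18], contraction rates under entropy and prior mass conditions [13], and logarithmic asymptotics [24]. Lazar [14] proposed using EL in Bayes' formula. Chib, Shin and Simoni [8] proved a Bernstein–von Mises theorem under misspecification for Schennach's exponentially tilted variant [21]. In those two works the likelihood for $\theta$ is an explicit empirical criterion, whereas here it is an integral over a fixed prior on densities.

The closest result known to us is that of Sueishi [25], who showed for correctly specified models that the EL posterior and a semiparametric posterior have the same limit. Other Bayesian treatments of estimating equations use projected priors [12], surface measures on a simplex [5], an approximate Gaussian likelihood [9] or a Dirichlet process [15]. Sharp tail bounds for finite Dirichlet sums are given in [4]. We know of no earlier relative-error comparison of EL with the posterior of a fixed infinite-dimensional prior on densities under misspecification.

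Our priors and sets are less general than those in the statements of [11]. Example 2.1 shows that some restriction is needed even for the logarithmic BST. We do not treat nondominated priors, or nonsmooth or unbounded estimating functions. With unbounded ones, EL itself can lose $\sqrt n$-consistency [22].

1.1. *Organization of the paper.* Section 2.1 explains the method. Section 2.2 states the assumptions and constructs the prior on $\Phi(\Theta)$. The sharp BST is proved in Section 2.3 and applied to inference in Section 2.4. Section 2.5 verifies the assumptions for standard priors, and Section 2.6 proves sharpness.

**2. Sharp BST, EL and MAP.** Throughout, $c$ and $C$ are positive constants that may change from line to line, and "a.s." refers to $r^\infty$.

2.1. *The tilting approach.* A density $q$ whose $L$-projection on $\Phi(\theta)$ is $p$ has, in the interior case, the form $q=p\,(1+\lambda^\top u_\theta)$ (cf. [11], Theorem 2.3). In the coordinates $(p,\lambda)$ the likelihood factorizes:

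$$\prod_i q(X_i)=\prod_i p(X_i)\cdot\prod_i\big(1+\lambda^\top u_\theta(X_i)\big).$$

The maximum of the second factor is $1/R_n(\theta)$. We write the prior in the same coordinates. This expresses the marginal likelihood of a false constraint through the unconstrained posterior, which is consistent by Schwartz's theorem.

Tilting a rare event to the center of a distribution is the device of Cramér and of Bahadur and Ranga Rao [2]. Tilts of the prior of size $n^{-1/2}$ underlie the Bernstein–von Mises theorems of [19] and [7]. Misspecification requires tilts of size one. Our change of coordinates is a calculation of Kac–Rice type (cf. [1]).

2.2. *Framework and the conditioned prior.* Let $\mathcal P\ni r$ be a set of probability density functions with respect to a $\sigma$-finite measure on $\mathcal X$. Its $\sigma$-field is generated by the *moments* $q\mapsto q(g)$, with $g$ bounded and measurable. We assume that $(q,x)\mapsto q(x)$ is measurable. Let $\mathcal H$ be a seminormed linear space of bounded measurable functions such that $\mathcal P$ is closed under the tilts

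$$T_hq=e^hq/q(e^h),\qquad h\in\mathcal H.$$

Put $D(q)=\int r\log(r/q)$. This is the $L$-divergence of [11], normalized to vanish at $r$. For a prior $\Pi$ on $\mathcal P$ let

$$W_n(q)=\prod_{i=1}^n\frac{q(X_i)}{r(X_i)},\qquad Z_n=\int W_n\,d\Pi,\qquad d\Pi_n=Z_n^{-1}W_n\,d\Pi .$$

**(A1)** $\Pi(D<\varepsilon)>0$ for every $\varepsilon>0$.

**(A2)** $\Pi$ is *tilt-regular*: for each $h\in\mathcal H$ the measure $A\mapsto\Pi(T_hA)$ has a density $\rho_h$ with respect to $\Pi$, and

$$\int\rho_h^k\,d\Pi\le C\exp\{(k\|h\|)^2\},\qquad k\ge1,\ h\in\mathcal H.$$

**(A3)** $\Theta$ is a compact subset of an open set $O\subset\mathbb R^d$. The map $\theta\mapsto u_\theta$ is $C^2$ from $O$ to the bounded measurable functions with the supremum norm, and $r(u_\theta u_\theta^\top)$ is nonsingular on $O$. On the open set

$$S=\{(\theta,\lambda)\in O\times\mathbb R^J:\ \inf_x(1+\lambda^\top u_\theta(x))>0\},$$

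the map $s=(\theta,\lambda)\mapsto h_s=-\log(1+\lambda^\top u_\theta)$ takes values in $\mathcal H$ and is locally Lipschitz.

Condition (A2) bounds Rényi divergences, much as in concentrated differential privacy [6]. By the definition of $\rho_h$,

$$\int F\,d\Pi=\int F(T_hq)\,\rho_h(q)\,\Pi(dq).\tag{2.1}$$

LEMMA 2.1. *Assume (A2) and (A3). There is a version $\ell(s,q)$ of $\log\rho_{h_s}(q)$ that is continuous in $s\in S$ and vanishes when $\lambda=0$. For compact $S_0\subset S$, the variable $M(q)=\sup_{S_0}|\ell(\cdot,q)|$ has all exponential moments under $\Pi$. For each $\varepsilon>0$, the sets*

$$G_n=\{q:\ |\ell(s,q)-\ell(s',q)|\le\varepsilon(1+\sqrt n\,|s-s'|)\ \text{ for all } s,s'\in S_0\}$$

*satisfy $\Pi(G_n^c)\le Ce^{-cn}$.*

PROOF. From (2.1), $\rho_{h'}=(\rho_{h'-h}\circ T_h)\rho_h$ almost everywhere. In particular $\rho_h>0$. Also $\int F\circ T_h\,d\Pi=\int F\rho_{-h}\,d\Pi$. The bound in (A2) extends to $0\le k\le1$ by Jensen's inequality. The Cauchy–Schwarz inequality therefore gives, for all $k\ge0$,

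$$\int(\rho_{h'}/\rho_h)^k\,d\Pi=\int\rho_{h'-h}^k\,\rho_{-h}\,d\Pi\le C\exp\{2k^2\|h'-h\|^2+2\|h\|^2\}.$$

Hence, for $s,s'$ in a compact neighborhood of $S_0$ in $S$,

$$\Pi\big(|\log\rho_{h_s}-\log\rho_{h_{s'}}|>t|s-s'|\big)\le Ce^{-ct^2},\qquad t>0.\tag{2.2}$$

By chaining ([26], Corollary 2.2.5), a process with a Euclidean index that satisfies (2.2) has a continuous version. Its oscillation on a ball of radius $\delta$ exceeds $t\delta$ with probability at most $Ce^{-ct^2}$, where the constants do not depend on the ball. Since $\rho_0=1$, the version can be taken to vanish at $\lambda=0$. Enlarge $S_0$ to contain such a point. A fixed finite cover then shows that $M$ has sub-Gaussian tails.

Next cover $S_0$ by $O(n^{(d+J)/2})$ balls of radius $n^{-1/2}$ centered in $S_0$. Take $t=\varepsilon\sqrt n/4$, and apply the oscillation bound to each ball and (2.2) to each pair of centers. Outside a set of measure at most $Ce^{-cn}$,

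$$|\ell(s,q)-\ell(s',q)|\le\frac\varepsilon2+\frac{\varepsilon\sqrt n}4\Big(|s-s'|+\frac2{\sqrt n}\Big)\qquad\text{for all }s,s'\in S_0.\quad\square$$

Fix $\theta\in O$, write $u=u_\theta$, and let $\Lambda_\theta=\{\lambda:(\theta,\lambda)\in S\}$ and $\Delta_\theta(q)=\det q(uu^\top)$. If $\Delta_\theta(q)>0$, the function $\lambda\mapsto q(\log(1+\lambda^\top u))$ is strictly concave on the convex set $\Lambda_\theta$. Its gradient and negative Hessian are

$$v_q(\lambda)=q\Big(\frac u{1+\lambda^\top u}\Big),\qquad H_q(\lambda)=q\Big(\frac{uu^\top}{(1+\lambda^\top u)^2}\Big).$$

Let $\mathcal D_\theta$ consist of those $q$ with $\Delta_\theta(q)>0$ for which $v_q$ has a zero $\lambda(q)\in\Lambda_\theta$. Since $q(1/(1+\lambda^\top u))=1-\lambda^\top v_q(\lambda)$, the function

$$p_q=q/(1+\lambda(q)^\top u)$$

is a density in $\Phi(\theta)$. Call $F$ a *test function* if it is a bounded continuous function of finitely many moments and vanishes whenever $\Delta_\theta$ is below some positive level. Let $\mathrm{vol}_\delta$ be the volume of a ball of radius $\delta$ in $\mathbb R^J$.

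LEMMA 2.2. *Assume (A2) and (A3). For each $\theta\in O$ there is a measure $\nu_\theta$ on $\Phi(\theta)\cap\{\Delta_\theta>0\}$ such that every test function $F$ is integrable and*

$$\int F\,d\nu_\theta=\lim_{\delta\to0}\frac1{\mathrm{vol}_\delta}\int_{|p(u_\theta)|<\delta}F(p)\,\Pi(dp).\tag{2.3}$$

*For all nonnegative measurable $k$ and $F$,*

$$\int_{\Lambda_\theta}k\,d\lambda\int F\,d\nu_\theta=\int_{\mathcal D_\theta}k(\lambda(q))\,F(p_q)\,\frac{e^{\ell(\theta,\lambda(q),q)}}{\det H_q(\lambda(q))}\,\Pi(dq).\tag{2.4}$$

PROOF. Let $F$ be a test function. Let $k$ be continuous and supported in the interior of a compact convex set $U\subset\Lambda_\theta$. Write $T_\lambda$ for the tilt by $h_{(\theta,\lambda)}$, and put

$$m_q(\lambda)=(T_\lambda q)(u)=\frac{v_q(\lambda)}{1-\lambda^\top v_q(\lambda)}.$$

Apply (2.1) for each $\lambda$, multiply by $k(\lambda)$ and integrate. By Fubini's theorem,

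$$\frac{\int k\,d\lambda}{\mathrm{vol}_\delta}\int_{|p(u)|<\delta}F\,d\Pi=\int A_\delta\,d\Pi,\qquad A_\delta(q)=\frac1{\mathrm{vol}_\delta}\int_{|m_q(\lambda)|<\delta}k(\lambda)F(T_\lambda q)e^{\ell(\theta,\lambda,q)}\,d\lambda .$$

For $\lambda\in U$, the function $1+\lambda^\top u$ is bounded away from zero and infinity. So is $1-\lambda^\top v_q(\lambda)$, and

$$q(uu^\top)\asymp H_q(\lambda)\asymp(T_\lambda q)(uu^\top)\tag{2.5}$$

in the order of symmetric matrices, uniformly in $q$. Thus $A_\delta(q)=0$ unless the eigenvalues of $H_q$ exceed a fixed $c>0$ throughout $U$. In that case $|v_q(\lambda)-v_q(\lambda')|\ge c|\lambda-\lambda'|$ on $U$, so $\{\lambda\in U:|m_q(\lambda)|<\delta\}$ has diameter at most $C\delta$. Consequently $|A_\delta|\le Ce^M$, with $S_0=\{\theta\}\times U$ in Lemma 2.1.

If $v_q$ has no zero in $U$, then $A_\delta(q)=0$ for small $\delta$. Otherwise $m_q$ is a local diffeomorphism at $\lambda(q)$, with derivative $-H_q(\lambda(q))$. In both cases $A_\delta(q)$ tends to the integrand on the right of (2.4), extended by zero off $\mathcal D_\theta$. Dominated convergence applies.

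Define $\nu_\theta$ by (2.4) for one such $k\ge0$ of integral one. This gives (2.3), and gives (2.4) for all the pairs $(k,F)$ considered. Both sides of (2.4) are integrals against measures in $(\lambda,p)$, and they are finite for these pairs. The monotone class theorem completes the proof. $\square$

By (2.3), $\nu_\theta$ is $\Pi$ conditioned on the estimating equations, left unnormalized. For a continuous weight $\omega\ge0$ on $\Theta\times[0,\infty)$, we put on the model the prior proportional to

$$\Pi^\omega(d\theta,dp)=\omega(\theta,\Delta_\theta(p))\,\nu_\theta(dp)\,d\theta .$$

The choice $\omega(\theta,t)=\pi(\theta)$ amounts to drawing $\theta\sim\pi$ and $p\sim\Pi$ independently and conditioning on $p(u_\theta)=0$. The marginal posterior density of $\theta$ is proportional to

$$f_n(\theta)=Z_n^{-1}\int\omega(\theta,\Delta_\theta(p))\,W_n(p)\,\nu_\theta(dp).$$

Pointwise statements about $f_n$ use one more condition.

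**(A4)** Either $\omega(\theta,t)\le Ct$ for $t\le1$, or $\int\sup_{\theta\in\Theta}\Delta_\theta(q)^{-2}\,\Pi(dq)<\infty$.

The first alternative can always be arranged by the choice of weight. By (2.5), condition (A4) provides for each compact $S_0\subset S$ a function $\Gamma\in L^2(\Pi)$ such that

$$\zeta_\theta(q):=\frac{\omega(\theta,\Delta_\theta(p_q))}{\det H_q(\lambda(q))}\le\Gamma(q)\qquad\text{if }\theta\in\Theta,\ q\in\mathcal D_\theta,\ (\theta,\lambda(q))\in S_0.\tag{2.6}$$

Taking $k$ supported near zero in (2.4), we see that $\Pi^\omega$ is then finite.

2.3. *The sharp BST.* For $(\theta,\lambda)\in S$ let $\gamma(\theta,\lambda)=r(\log(1+\lambda^\top u_\theta))$, and let $\gamma_n$ be the corresponding sample mean. The rate function

$$I(\theta)=\sup_{\lambda\in\Lambda_\theta}\gamma(\theta,\lambda)$$

is lower semicontinuous. Jensen's inequality gives $D\ge I(\theta)$ on $\Phi(\theta)$.

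Call $\theta$ *regular* if the supremum is attained in the open set $\Lambda_\theta$, say at $\lambda_\theta$. Then $\hat q_\theta=r/(1+\lambda_\theta^\top u_\theta)$ satisfies $D(\hat q_\theta)=I(\theta)$, so it is the $L$-projection of $r$ on $\Phi(\theta)$. Put

$$H_\theta=H_r(\lambda_\theta),\qquad \omega_\theta=\omega(\theta,\Delta_\theta(\hat q_\theta)).$$

By the implicit function theorem the regular points form an open set, on which $\lambda_\theta$ and $I$ are $C^2$.

At a regular $\theta$, (A1) is equivalent to the Schwartz condition at the $L$-projection, namely $\nu_\theta(D<I(\theta)+\varepsilon)>0$ for all $\varepsilon>0$. This follows from (2.4), because densities with small $D$ lie in $\mathcal D_\theta$ and

$$D(q)=[D(p_q)-I(\theta)]+[I(\theta)-\gamma(\theta,\lambda(q))],$$

where both brackets are nonnegative.

We need some standard facts about EL. The inequality of arithmetic and geometric means gives

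$$R_n(\theta)\le e^{-n\gamma_n(\theta,\lambda)},\qquad(\theta,\lambda)\in S.\tag{2.7}$$

Equality holds at a stationary point $\hat\lambda_\theta$ of $\gamma_n(\theta,\cdot)$, as the weights $w_i=1/[n(1+\hat\lambda_\theta^\top u_\theta(X_i))]$ show. The strong law is uniform over families that are compact in the supremum norm. Hence a.s. $\gamma_n\to\gamma$ in $C^2$ on compact subsets of $S$. By strict concavity and implicit differentiation, on each compact set of regular points $\hat\lambda_\theta$ eventually exists, and a.s.

$$\hat\lambda_\theta\to\lambda_\theta\ \text{ in }C^1,\qquad I_n:=-n^{-1}\log R_n\to I\ \text{ in }C^2.\tag{2.8}$$

Parts (i) and (ii) of the next lemma are classical ([23] and [3]).

LEMMA 2.3. *Assume (A1) and (A3). Let $Y\ge0$ belong to $L^a(\Pi)$ for some $a>1$.*

(i) *A.s., $\log Z_n=o(n)$ and $\int Y\,d\Pi_n\le e^{o(n)}$.*

(ii) *Suppose that $\Pi(A_n)\le Ce^{-cn}$, or that $A_n=\{q:\sup_{g\in\mathcal F}|q(g)-r(g)|>\delta\}$ with $\delta>0$ and $\mathcal F$ compact in the supremum norm. Then $\int_{A_n}Y\,d\Pi_n\to0$ exponentially fast, a.s.*

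(iii) *Let $\Xi$ be a finite measure on $\Theta\times\mathcal P$, and let $A<\infty$. There is $\eta>0$ such that a.s., for large $n$, $\int_{\Delta_\theta(p)\le\eta}W_n(p)\,\Xi(d\theta,dp)\le e^{-An}$.*

PROOF. Jensen's inequality for $\Pi(\cdot\mid D<\varepsilon)$ and the strong law give $\liminf n^{-1}\log Z_n\ge-\varepsilon$. For finite measures $\Xi_n$ and events $\Omega_n$ determined by $X_1,\ldots,X_n$, Markov's inequality and the Borel–Cantelli lemma give, a.s. for large $n$,

$$1_{\Omega_n}\int W_n\,d\Xi_n\le n^2\int q^{\otimes n}(\Omega_n)\,\Xi_n(dq).\tag{2.9}$$

With $\Omega_n$ the sure event, this proves (i) and, by Hölder's inequality, the first case of (ii). In the second case, a finite net reduces the claim to sets $\{|q(g)-r(g)|>\delta/2\}$. Let $\Omega_n$ be the event that the sample mean of $g$ is within $\delta/4$ of $r(g)$. It occurs eventually, and Hoeffding's inequality bounds the right side of (2.9).

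For (iii), the functions $(e^\top u_\theta)^2$, with $|e|=1$ and $\theta\in\Theta$, form a compact family whose $r$-means exceed some $4c_0>0$. Take a finite $c_0$-net $g_1,\ldots,g_m$ in this family, and let $E_j=\{g_j>2c_0\}$. By boundedness, $r(E_j)\ge2b$ for some $b>0$. If $\Delta_\theta(p)\le\eta$, some member of the family has $p$-mean at most $\eta^{1/J}$. Hence $p(E_j)\le\eta^{1/J}/c_0$ for some $j$.

Let $\Omega_n$ be the event that every $E_j$ contains at least $bn$ observations. It occurs eventually, while $p^{\otimes n}(\Omega_n)\le2^n(\eta^{1/J}/c_0)^{bn}$ for small $\eta$. Apply (2.9). $\square$

THEOREM 2.1 (Sharp BST). *Assume (A1)–(A4).*

(i) *Let $\Theta_0\subset\Theta$ be a compact set of regular points on which $\omega_\theta>0$. Then a.s., uniformly on $\Theta_0$,*

$$f_n(\theta)=(1+o(1))\Big(\frac n{2\pi}\Big)^{J/2}\frac{\omega_\theta}{\sqrt{\det H_\theta}}\;b_n(\theta)\,R_n(\theta),\qquad b_n(\theta)=\int e^{\ell(\theta,\hat\lambda_\theta,q)}\,\Pi_n(dq).\tag{2.10}$$

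*There are random $\varepsilon_n\to0$ a.s. such that, for large $n$ and all $\theta,\theta'\in\Theta_0$,*

$$|\log b_n(\theta)|\le\varepsilon_n(1+\sqrt n\,|\hat\lambda_\theta|),\qquad\Big|\log\frac{b_n(\theta)}{b_n(\theta')}\Big|\le\varepsilon_n(1+\sqrt n\,|\theta-\theta'|).\tag{2.11}$$

(ii) *For every closed $B\subset\Theta$, a.s. $\limsup_n n^{-1}\log\sup_B(f_n+R_n)\le-\inf_BI$.*

PROOF. Let $U\subset\Lambda_\theta$ and $\varphi\ge0$. In (2.4) take $k=1_U\,\varphi\,e^{n\gamma_n(\theta,\cdot)}$ and $F(p)=\omega(\theta,\Delta_\theta(p))W_n(p)$. Since $e^{n\gamma_n(\theta,\lambda(q))}W_n(p_q)=W_n(q)$, we obtain the exact identity

$$f_n(\theta)\int_U\varphi(\lambda)\,e^{n\gamma_n(\theta,\lambda)}\,d\lambda=\int_{q\in\mathcal D_\theta,\ \lambda(q)\in U}\varphi(\lambda(q))\,\zeta_\theta(q)\,e^{\ell(\theta,\lambda(q),q)}\,\Pi_n(dq).\tag{2.12}$$

(i) Let $U_\theta$ be the closed ball about $\lambda_\theta$ of a fixed radius, so small that

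$$S_0=\{(\theta,\lambda):\theta\in\Theta_0,\ \lambda\in U_\theta\cup\{0\}\}$$

is a compact subset of $S$. Fix $\varepsilon\in(0,1)$, and take $M$, $G_n$ and $\Gamma$ for this $S_0$. Let $\mathcal F$ consist of the components of

$$\log(1+\lambda^\top u_\theta),\qquad\frac{u_\theta u_\theta^\top}{1+\lambda^\top u_\theta},\qquad\frac{u_\theta u_\theta^\top}{(1+\lambda^\top u_\theta)^2},\qquad(\theta,\lambda)\in S_0,$$

and let $N=\{q:\sup_{\mathcal F}|q(g)-r(g)|\le\delta\}$.

The functions $\gamma(\theta,\cdot)$ are uniformly strongly concave on $U_\theta$. So, for small $\delta$, every $q\in N$ belongs to $\mathcal D_\theta$ for all $\theta\in\Theta_0$, with $|\lambda(q)-\lambda_\theta|\le C\sqrt\delta$. Decreasing $\delta$, we get

$$\lambda(q)\in U_\theta,\qquad e^{-\varepsilon}\le\zeta_\theta(q)/z_\theta\le e^\varepsilon,\qquad\text{where }z_\theta=\omega_\theta/\det H_\theta .\tag{2.13}$$

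Put $N_n=N\cap G_n$. Since $(1+\Gamma)e^M\in L^{3/2}(\Pi)$, Lemma 2.3(ii) gives, a.s. for large $n$,

$$\int_{N_n^c}(1+\Gamma)e^M\,d\Pi_n\le e^{-cn}.\tag{2.14}$$

Let $\tilde b_n(\theta)$ be the integral defining $b_n(\theta)$, restricted to $N_n$. On $N_n$, comparison with $\ell(\theta,0,q)=0$ gives

$$|\ell(\theta,\hat\lambda_\theta,q)|\le\varepsilon(1+\sqrt n\,|\hat\lambda_\theta|).$$

Thus $\tilde b_n\ge e^{-C\sqrt n}$, and (2.14) gives $b_n=(1+o(1))\tilde b_n$ uniformly. By (2.8), the maps $\theta\mapsto\hat\lambda_\theta$ are eventually Lipschitz on $\Theta_0$ with a common constant. The definition of $G_n$ now yields (2.11) for large $n$ with $C\varepsilon$ in place of $\varepsilon_n$, where $C$ does not depend on $\varepsilon$. Letting $\varepsilon\to0$ along a sequence proves (2.11).

Next use (2.12) with $U=U_\theta$ and

$$\varphi_\pm(\lambda)=\exp\{\pm\varepsilon(2+\sqrt n\,|\lambda-\hat\lambda_\theta|)\},\qquad K_\pm=\int_{U_\theta}\varphi_\pm\, e^{n\gamma_n(\theta,\cdot)}\,d\lambda .$$

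For $q\in N_n$, (2.13) and the definition of $G_n$ show that the integrand on the right of (2.12) is at least $z_\theta e^{\ell(\theta,\hat\lambda_\theta,q)}$ for $\varphi_+$, and at most that for $\varphi_-$. Off $N_n$ we use $\varphi_-\le1$, (2.6) and (2.14). Therefore

$$f_n(\theta)K_--e^{-cn}\le z_\theta\,\tilde b_n(\theta)\le f_n(\theta)K_+ .\tag{2.15}$$

Substitute $\lambda=\hat\lambda_\theta+t/\sqrt n$ in $K_\pm$. The function $n[\gamma_n(\theta,\lambda)-\gamma_n(\theta,\hat\lambda_\theta)]$ is eventually at most $-c|t|^2$ on $U_\theta$. It converges to $-t^\top H_\theta t/2$, uniformly in $\theta$ and in bounded $t$. Hence, uniformly on $\Theta_0$,

$$n^{J/2}R_n(\theta)K_\pm\to\int_{\mathbb R^J}\exp\{-t^\top H_\theta t/2\pm\varepsilon(2+|t|)\}\,dt .$$

As $\varepsilon\to0$, both limits tend uniformly to $(2\pi)^{J/2}(\det H_\theta)^{-1/2}$. Since $e^{-cn}=o(\tilde b_n)$, (2.15) proves (2.10).

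(ii) Let $t<\inf_BI$. Each point of $B$ has a compact neighborhood $V$ and a closed ball $U$ such that $V\times U\subset S$ and $\gamma>t$ on $V\times U$. Eventually $\gamma_n>t$ there. Then (2.7) gives $R_n\le e^{-nt}$ on $V$. With $\varphi=1$, (2.12) and Lemma 2.3(i) give

$$\sup_{V\cap\Theta}f_n\le Ce^{-nt}\int\Gamma e^M\,d\Pi_n\le e^{-nt+o(n)}.$$

Finitely many sets $V$ cover $B$. $\square$

We now return to sets of positive prior probability, the setting of [11]. Condition (A4) is not needed here.

COROLLARY 2.1. *Let $u_\theta=g-\theta$ with $g$ bounded and $O=\mathbb R^J$, and assume (A1)–(A3). Let $B$ be a nonempty bounded open set such that every minimizer of $I$ on $\bar B$ is regular. Then*

$$\log\Pi_n(q(g)\in B)=\log\int_BR_n(\theta)\,d\theta+o(\sqrt n)\qquad a.s.$$

PROOF. Let $F\ge0$ be a bounded continuous function of finitely many moments that vanishes when $\det\operatorname{Cov}_q(g)$ is small. Since $\Delta_\theta(q)\ge\det\operatorname{Cov}_q(g)$, it is a test function for every $\theta$. By (2.3), the finite measure $E\mapsto\int_{q(g)\in E}F\,d\Pi$ has the finite symmetric derivative $\int F\,d\nu_\theta$ at every $\theta$. A finite measure with an everywhere finite symmetric derivative is absolutely continuous, with that derivative as its density ([20], Theorems 7.14 and 7.15). Thus $\int\nu_\theta\,d\theta$ is the restriction of $\Pi$ to $\{\det\operatorname{Cov}_q(g)>0\}$.

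Let $\Theta$ be a closed ball whose interior contains $\bar B$. Put $I_*=\min_{\bar B}I$ and $\omega(\theta,t)=\min(1,t/\eta)$. Then (A4) holds. By Lemma 2.3(i) and (iii), for small $\eta$ we eventually have

$$0\le\Pi_n(q(g)\in B)-\int_Bf_n\,d\theta\le e^{-n(I_*+1)}.$$

Let $\Theta_0\subset\Theta$ be a compact neighborhood of the minimizers that consists of regular points. On $\Theta_0$, Theorem 2.1(i) gives $f_n=R_ne^{o(\sqrt n)}$ uniformly. Since $B$ is open and $I$ is continuous on $\Theta_0$, both $f_n$ and $R_n$ integrate to $e^{-nI_*+o(n)}$ over $B\cap\Theta_0$. By Theorem 2.1(ii), their integrals over $B\setminus\Theta_0$ are exponentially smaller. $\square$

Apply the corollary to two sets $Q=\{q(g)\in B'\}\subset\Phi=\{q(g)\in B\}$ and subtract. Division by $n$ gives the conclusion of the BST,

$$n^{-1}\log\Pi_n(Q\mid\Phi)\to-\big(\inf_QD-\inf_\Phi D\big).$$

The following variant of a construction in [3] shows that this conclusion does not hold for all the weakly open sets and priors allowed in Theorem 2.1 of [11].

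EXAMPLE 2.1. Let $r$ be uniform on $[0,1]$, let $\Phi$ contain all densities on $\mathbb R$, and let $Q=\{D>1\}$. The set $Q$ is weakly open because $D$ is lower semicontinuous. Define $\Pi^{(m)}$ by dividing $[0,1]$ into $m^4$ equal cells, and putting density $2$ on an independently and uniformly chosen half of each cell. Then $\Pi^{(m)}(Q)=1$.

We have $\int W_n\,d\Pi^{(n)}=1$ whenever the $n$ observations occupy distinct cells. By the Borel–Cantelli lemma this happens for all large $n$. Now add $\sum_m m^{-2}\Pi^{(m)}$ to any prior satisfying (A1), and normalize. Then $n^{-1}\log\Pi_n(Q)\to0$ a.s., although $\inf_QD-\inf_\Phi D=1$.

2.4. *Inference in the semiparametric $\Phi(\Theta)$.* As in the BLLN, finitely many $L$-projections are allowed.

**(A5)** The minimizers $\theta_1,\ldots,\theta_\kappa$ of $I$ on $\Theta$ are finitely many, regular and interior to $\Theta$. The matrices $V_k=\nabla^2I(\theta_k)$ are positive definite, and the distributions $\hat q_{\theta_k}$ are distinct.

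Let $\hat k$ index the minimizer nearest to $\hat\theta_{\rm EL}$. By $\hat\theta_{\rm MAP}$ we mean a maximizer of the marginal posterior density, or any point where $f_n\ge(1-o(1))\sup_\Theta f_n$.

THEOREM 2.2. *Assume (A1)–(A3) and (A5). Let $\omega>0$ on $\Theta\times(0,\infty)$, and let $\Pi^\omega$ be finite. The following limits hold in probability, and a.s. if $\kappa=1$.*

(i) *For every bounded measurable $g$ and $\varepsilon>0$, the posterior probability of $\{|p(g)-\hat q_{\theta_{\hat k}}(g)|>\varepsilon\}$ tends to zero.*

(ii) *The total variation distances between the following three laws tend to zero: the posterior of $\theta$, the law on $\Theta$ with density proportional to $R_n$, and $N(\hat\theta_{\rm EL},(nV_{\hat k})^{-1})$.*

(iii) *If (A4) also holds, then $\sqrt n\,(\hat\theta_{\rm MAP}-\hat\theta_{\rm EL})\to0$.*

PROOF. Assume (A4) first. Choose disjoint closed balls $B_k\subset\Theta$ about the $\theta_k$, consisting of regular points, on which $\nabla^2I$ is positive definite. Let $\Theta_0=\bigcup_kB_k$. By Theorem 2.1 and lower semicontinuity of $I$, the set $\Theta\setminus\Theta_0$ is exponentially negligible in the integrals and suprema of both $f_n$ and $R_n$.

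By (2.8), $I_n$ is eventually uniformly strongly convex on $B_k$, with a minimizer $\hat\theta_k\to\theta_k$. Equations (2.10) and (2.11) give, a.s. and locally uniformly in $t$,

$$\frac{f_n(\hat\theta_k+t/\sqrt n)}{f_n(\hat\theta_k)}\to e^{-t^\top V_kt/2}.\tag{2.16}$$

They also bound this ratio by $Ce^{|t|-c|t|^2}$ as long as $\hat\theta_k+t/\sqrt n\in B_k$. The same limit and bound hold for $R_n$. If $\kappa=1$, dominated convergence gives (ii). The convergence in (2.16) is uniform over $B_k$ because of the bound, and this gives (iii).

Let $\kappa>1$. The gradient of $\gamma$ vanishes at $(\theta_k,\lambda_{\theta_k})$, so that of $\gamma_n$ is $O_P(n^{-1/2})$ there. Consequently $\hat\lambda_{\theta_k}-\lambda_{\theta_k}$, $\nabla I_n(\theta_k)$ and $\hat\theta_k-\theta_k$ are $O_P(n^{-1/2})$. Taylor's formula yields

$$nI_n(\hat\theta_k)=\sum_{i=1}^n\log\frac{r}{\hat q_{\theta_k}}(X_i)+O_P(1).$$

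For $k\ne l$, the variable $\log(\hat q_{\theta_l}/\hat q_{\theta_k})(X_1)$ is bounded, centered and not a.s. zero. So $\sqrt n\,[I_n(\hat\theta_k)-I_n(\hat\theta_l)]$ has a nondegenerate normal limit. The logarithms of the integrals and suprema of $f_n$ and $R_n$ over $B_k$ all equal $-nI_n(\hat\theta_k)+o(\sqrt n)$. The ball $B_{\hat k}$ therefore dominates the others by a factor that tends to infinity in probability. This proves (ii) and (iii).

For (i), return to the proof of Theorem 2.1 and add the functions $g/(1+\lambda^\top u_\theta)$ to $\mathcal F$. For small $\delta$, every $q\in N$ satisfies $|p_q(g)-\hat q_\theta(g)|\le\varepsilon/2$ for all $\theta\in\Theta_0$. Derive (2.12) again with $\varphi=1$ and $U=U_\theta$, multiplying $F$ by the indicator of $\{|p(g)-\hat q_\theta(g)|>\varepsilon/2\}$. By (2.14), the right side is at most $e^{-cn}$. Without the indicator it is at least $e^{-C\sqrt n}$. Hence the posterior probability of this event given $\theta$ tends to zero uniformly on $\Theta_0$. Now use (ii) and the continuity of $\theta\mapsto\hat q_\theta(g)$.

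Finally, drop (A4). The weight $\omega_1(\theta,t)=\omega(\theta,t)\min(1,t/\eta)$ satisfies (A4), and the corresponding $f_n$ has integral $\exp\{-n\min_\Theta I+o(n)\}$. The finite measure $\Pi^\omega-\Pi^{\omega_1}$ is carried by $\{\Delta_\theta(p)\le\eta\}$. For small $\eta$, Lemma 2.3 shows that the two joint posteriors merge in total variation a.s. Thus (i) and (ii) persist. $\square$

It follows that the EL region

$$\{\theta:\ 2\log[R_n(\hat\theta_{\rm EL})/R_n(\theta)]\le\chi^2_{d,1-\alpha}\}$$

has posterior probability tending to $1-\alpha$, whether or not the model is correct.

Suppose that $r\in\Phi(\theta_1)$ for a unique $\theta_1\in\Theta$, that $\theta_1$ is interior, and that $G=r(\partial_\theta u_{\theta_1})$ has rank $d$. Then (A5) holds with $\lambda_{\theta_1}=0$ and $V_1=G^\top r(u_{\theta_1}u_{\theta_1}^\top)^{-1}G$. In this case the region also has asymptotic coverage $1-\alpha$ ([17], Theorem 2). Under misspecification we make no claim about coverage.

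2.5. *Tilt-regular priors.* Let $\mathcal X=[0,1]^m$ with Lebesgue measure. Represent each density by the limit of its dyadic averages where that limit exists and is finite, and by zero elsewhere. Evaluation is then jointly measurable, and these representatives are preserved by continuous tilts and by dyadic step tilts.

PROPOSITION 2.1. *Condition (A2) holds, with a constant multiple of the indicated seminorm, in each of the following cases.*

(a) *$q\propto e^w$, where $w$ is a centered Gaussian process with continuous paths. Here $\mathcal H$ is its reproducing kernel Hilbert space.*

(b) *$q\propto e^w$, where $w=\sum_j\xi_je_j$ converges uniformly with probability one. The $e_j$ are continuous, nonzero and orthogonal. The $\xi_j$ are i.i.d. with density $e^{-\psi}$ on $\mathbb R$, where $\psi$ is Lipschitz or $\psi''$ is bounded above. Here $\mathcal H$ consists of the uniformly convergent sums $\sum_jh_je_j$ with finite norm $(\sum_jh_j^2)^{1/2}$.*

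(c) *$m=1$ and $\Pi$ is a dyadic Pólya tree with $\mathrm{Beta}(a_j,a_j)$ splits at level $j$, where $\sum_ja_j^{-1}<\infty$ and $\sum_j2^{-j}a_j<\infty$. Here $\mathcal H$ consists of the Lipschitz functions, with the Lipschitz constant as seminorm.*

PROOF. The function $\rho_h$ is the density of the law of $T_{-h}q$. Passing from $w$ or $(\xi_j)$ to $q$ replaces a likelihood ratio by its conditional expectation, which cannot increase its $k$th moment. In (a), the Cameron–Martin density has $k$th moment $\exp\{k(k-1)\|h\|^2/2\}$.

For (b), we claim that if $\psi''\le A$, or if $\psi$ is $\sqrt A$-Lipschitz, then

$$\int e^{k[\psi(x)-\psi(x+\delta)]}e^{-\psi(x)}\,dx\le e^{Ak^2\delta^2/2},\qquad k\ge1.\tag{2.17}$$

In the first case, concavity of $\psi(x)-Ax^2/2$ gives

$$\psi(x+k\delta)\le k\psi(x+\delta)-(k-1)\psi(x)+Ak(k-1)\delta^2/2,$$

and (2.17) follows by integration. In the second case, $\psi(\xi_1)-\psi(\xi_1+\delta)$ has nonpositive mean and modulus at most $\sqrt A|\delta|$, so Hoeffding's lemma applies. By (2.17), the likelihood ratios of $(\xi_j-h_j)_{j\le N}$ relative to $(\xi_j)_{j\le N}$ form a martingale whose $k$th moments are at most $\exp\{Ak^2\sum_jh_j^2/2\}$. This proves (b).

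In (c), let $\xi_E$ be the logit of the split of the dyadic interval $E$. These variables are independent. At level $j$ there are $2^{j-1}$ of them, and their density satisfies $\psi''\le a_j/2$. Let $h$ be $L$-Lipschitz, and let $h_N$ be its average over cells of length $2^{-N}$. The tilt $T_{h_N}$ moves finitely many coordinates, by $\xi_E\mapsto\xi_E+\delta_E$. Here $\delta_E$ is the log ratio of the conditional $q$-means of $e^{h_N}$ on the two halves of $E$. It depends only on the splits of proper subintervals of $E$, and $|\delta_E|\le L2^{1-j}$.

The map is triangular with Jacobian one, so

$$\rho_{h_N}=\prod_E\exp\{\psi_E(\xi_E)-\psi_E(\xi_E+\delta_E)\}.$$

Integrating successively from the root downward and using (2.17), we obtain

$$\int\rho_{h_N}^k\,d\Pi\le\exp\Big\{\tfrac12k^2L^2\sum_j2^{-j}a_j\Big\}.$$

Every moment of $T_{-h_N}q$ converges to that of $T_{-h}q$. For $k>1$, a weak limit point of $\rho_{h_N}$ in $L^k(\Pi)$ is therefore $\rho_h$, and it satisfies the same bound. $\square$

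Case (b) includes Laplace and Student coefficients, and case (c) includes $a_j=j^2$. In (a) and (b), $D(q)\le2\|w-\log r\|_\infty$, so (A1) holds if $\log r$ lies in the uniform support of $w$. In (c), it holds if $\int r\log r<\infty$ ([10], Section 7.1). In (a), the bound $q\ge e^{-2\|w\|_\infty}$ and Fernique's theorem give (A4) for every weight.

Suppose that $\mathcal H$ is the Lipschitz space, or a Sobolev space of order greater than $m/2$. The logarithm is a smooth map on the strictly positive elements of these Banach algebras. So the smoothness requirements of (A3) hold if $\theta\mapsto u_\theta$ is $C^2$ into $\mathcal H^J$. A Matérn process has such a Sobolev space as its reproducing kernel Hilbert space, and has full uniform support ([10], Chapter 11). For it, the only smoothness asked of $r$ is that it be continuous and positive.

2.6. *Sharpness.* The limitations already appear for a binomial proportion. Let $x=(y,z)\in\{0,1\}^2$, let $r$ be uniform, and put

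$$u_\theta=y-\theta,\qquad \xi=\log\frac\theta{1-\theta},\qquad\Theta=\{\theta:|\xi|\le1\},\qquad\omega=1.$$

Let $\mathcal H$ consist of the functions of $y$, with seminorm a multiple of $|h(1)-h(0)|$. Conditions (A3)–(A5) hold with $\kappa=1$. Eventually $\hat\theta_{\rm EL}$ is the sample mean of $y$. For the priors below, $f_n$ is the ordinary continuous posterior density of $\theta=q(y)$, and $\hat\theta_{\rm MAP}$ denotes an exact maximizer on $\Theta$.

THEOREM 2.3. (i) *For every positive sequence $\delta_n\to0$ there is a prior satisfying (A1) and (A2) for which, a.s.,*

$$\limsup_n\frac{\sup_\Theta|\log(f_n/R_n)|}{\delta_n\sqrt n}=\infty,\qquad\limsup_n\frac{\sqrt n\,(\hat\theta_{\rm MAP}-\hat\theta_{\rm EL})}{\delta_n}=\infty .$$

(ii) *For every $\beta>2$ there is a prior satisfying (A1), and (A2) with $(k\|h\|)^\beta$ in place of $(k\|h\|)^2$, with the following property. Along a subsequence, a.s., $\sqrt n\,(\hat\theta_{\rm MAP}-\hat\theta_{\rm EL})\to\infty$, and the total variation distance between the posterior on $\Theta$ and normalized EL tends to one.*

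PROOF. Take $\beta=2$ in (i) and $\delta_n=1$ in (ii). Under the prior, choose an index $j\ge1$ with probability $2^{-j}$. Given $j$, draw $\xi$ from the density proportional to $\exp\{-|\xi-\mu_j|^\beta\}$, where the $\mu_j$ are chosen below. Let $q$ make $y$ and $z$ independent with means $\theta$ and $\tau_j=1/2+2^{-j-1}$. Condition (A1) holds because $\tau_j\to1/2$.

A tilt shifts $\xi$ by $a=h(1)-h(0)$. By convexity and Young's inequality,

$$(k-1)|t|^\beta-k|t+a|^\beta\le-|t|^\beta+k\beta|a||t|^{\beta-1}\le-\tfrac12|t|^\beta+C(k|a|)^\beta .$$

This proves the tilting bound, whatever the $\mu_j$.

Let $w_{n,i}$ be the likelihood ratio of the $z$-observations for $\tau_i$ against $1/2$. Then $n^{-1}\log w_{n,i}\to-D_i$, where $D_i$ decreases strictly to zero. Moreover,

$$f_n(\theta)\propto\frac{R_n(\theta)\Psi_n(\xi)}{\theta(1-\theta)},\qquad\Psi_n(\xi)=\sum_i2^{-i}w_{n,i}\,e^{-|\xi-\mu_i|^\beta}.$$

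Set $\mu_1=3$. For $j\ge2$ put

$$d_j=(D_{j-1}-D_j)/2,\qquad\mu_j=(n_jd_j)^{1/\beta}-1,\qquad s_j=(\mu_j-1)^{\beta-1}.$$

Choose the increasing sequence $n_j$ so that $\mu_j\ge\mu_{j-1}+1$ and $s_j\ge j\delta_{n_j}\sqrt{n_j}$, and so that with probability at least $1-2^{-j}$,

$$\sum_{i<j}2^{-i}w_{n_j,i}\le2^{-j}w_{n_j,j}\,e^{-n_jd_j}.\tag{2.18}$$

This is possible because, for fixed $j$, $s_j\sim(n_jd_j)^{1-1/\beta}$ as $n_j\to\infty$. Note that $s_j\to\infty$ and $s_j/n_j\to0$. Almost surely, (2.18) holds for all large $j$.

Let $n=n_j$ and $|\xi|\le1$. Since $|\xi-\mu_j|^\beta\le nd_j$, (2.18) shows that the terms with $i\ge j$ make up at least half of $\Psi_n$. Each of them has logarithmic derivative at least $2s_j$, and the remaining terms are increasing. Hence $(\log\Psi_n)'\ge s_j$. Comparing the endpoints of $\Theta$ gives $\sup_\Theta|\log(f_n/R_n)|\ge s_j$. Also

$$\frac d{d\xi}\log f_n\ge n(\hat\theta_{\rm EL}-\theta)+s_j-1.\tag{2.19}$$

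Thus $\hat\theta_{\rm MAP}-\hat\theta_{\rm EL}\ge(s_j-1)/n$ for large $j$. This proves (i) and the first assertion of (ii).

For $\theta\le\hat\theta_{\rm EL}+s_j/(2n)$ and large $j$, (2.19) gives $d\log f_n/d\theta\ge s_j$. A translation by $s_j/(4n)$ then shows that the set $\{\theta\le\hat\theta_{\rm EL}+s_j/(4n)\}$ has posterior probability at most $\exp\{-s_j^2/(4n)\}$. In (ii), $s_j\ge j\sqrt n$, so this bound tends to zero. Normalized EL, which here is the normalized binomial likelihood, gives the same set probability tending to one. $\square$
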